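# Spectral Clustering with Links as a Filter: Sharp Thresholds for Two Communities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If attribute similarity is used only to reweight existing links, spectral clustering stays sparse but ignores almost every pair of objects. We ask what this costs in a symmetric two-cluster model with logarithmic degrees and logarithmically many binary attributes. We find the exact recovery threshold of the normalized cut algorithm for the *LinkAsFilter* metric of Neville, Adler, and Jensen. We also find the best threshold over all *regular* filters, meaning those that rarely suppress a link and that keep the clusters assortative. An explicit filter, tuned to the model parameters, attains it. Suppose each cluster is above its connectivity threshold. If the ratio of intra- to inter-cluster link probabilities is at most $e^2$, the tuned filter succeeds everywhere above the information-theoretic threshold. For every larger ratio, there are parameters at which recovery is possible but every regular filter fails.

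**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering

**Keywords:** Attributed Graphs, Normalized Cut, Exact Recovery

## 1. INTRODUCTION

A simple way to cluster an attributed graph is to weight each link by the similarity of its endpoints and partition the result. Neville, Adler, and Jensen [12] called this metric *LinkAsFilter*. Of the six metrics they simulated with the normalized cut (NCut) algorithm [14], it succeeded over the widest range of conditions. They also observed that it discards useful information along with noise.

This paper asks whether that loss can be avoided: *can a filter do as well as an algorithm that uses the data in any way it likes?* The limit for unrestricted algorithms is known [4, 8, 13], and spectral methods reach such limits when an attribute score is added to the graph's eigenvectors [1, 10]. A filter adds nothing to a node's score. It only changes how much each neighbor counts.

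We work in the generative model of [12], scaled so that degrees and the number of attributes are of order $\log n$. First, we find a sharp threshold for each filter in a monotone family that includes *LinkAsFilter*. Next, we optimize over this family and show that no regular filter (defined in Section 2) does better. Finally, we show that the optimum is limited by two things: the connectivity of each cluster, and an exponent $F$ that reflects the eigenvector's blindness to node degree. We give a closed-form necessary and sufficient condition for $F$ to equal the information-theoretic exponent.

## 2. SPECTRAL CLUSTERING WITH FILTERS

### 2.1 Data

Fix $a>b>0$, $\kappa>0$, and $\theta\in(0,1)$, and write $L=\log n$. Each of $n$ nodes has an independent uniform label $c_i\in\{\pm1\}$, giving clusters $V_+$ and $V_-$. Given the labels, all of the following are independent:

- Two nodes are linked with probability $aL/n$ if their labels agree, and $bL/n$ otherwise. The adjacency matrix is $A$.
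- Node $i$ has $k=\lceil\kappa L\rceil$ attributes $x_i\in\{\pm1\}^k$, each with mean $\theta c_i$.

The simulations in [12] are of this size, with $\log n\approx5.3$, five attributes, and mean degree near 20. "With high probability" (whp) means with probability tending to one.

### 2.2 Metrics

A *filter* is a deterministic symmetric function $K:\{\pm1\}^k\times\{\pm1\}^k\to[0,1]$, which may depend on $n$ and on the parameters. Its similarity matrix is $W_{ij}=A_{ij}K(x_i,x_j)$.

Let $\bar K_{++},\bar K_{--},\bar K_{+-}$ be the means of $K$ on two distinct nodes with the indicated labels. The filter is *regular* if, for some constant $\delta>0$:

- **(R1)** $\max_x\Pr[K(x,x_1)<\delta]\to0$.
- **(R2)** $a^2\bar K_{++}\bar K_{--}-b^2\bar K_{+-}^2\ge\delta$ for all large $n$.

Condition (R2) is a quantitative, assortative form of the non-degeneracy hypothesis in [12]. Every positive semidefinite filter satisfying (R1) is regular.

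A *transfer filter* has the form
$$K(x,y)=\tfrac12\bigl(1+\psi(x\cdot y/k)\bigr),$$
where $\psi:[-1,1]\to[-1,1]$ is fixed, odd, continuous, and nondecreasing, with $\psi(\theta)<1$. Transfer filters are regular (Section A.3). *LinkAsFilter* is $\psi(t)=t$, and *LinkOnly* is $\psi=0$.

### 2.3 Algorithm

Let $d_i=\sum_jW_{ij}$, $D=\operatorname{diag}(d_i)$, and $P=D^{-1}W$. Let $\lambda$ be the second largest eigenvalue of $P$, with eigenvector $f$ satisfying $\sum_id_if_i=0$. The algorithm cuts $f$ at equally spaced thresholds between its extreme values and returns the bipartition with the smallest NCut. The NCut of a bipartition is the weight of the cut times the sum of the reciprocal total degrees of its sides. We need only that the number of thresholds tends to infinity, as it does in [12].

A filter *succeeds* if whp the algorithm returns $\{V_+,V_-\}$. It *fails* if whp either some $d_i=0$, so that $P$ is undefined, or no threshold on any such $f$ gives $\{V_+,V_-\}$. A better choice of threshold therefore cannot repair a failure.

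## 3. ALGORITHM ANALYSIS

Let $N_i^\pm$ count the neighbors of $i$ in $V_\pm$. We summarize a node by its *profile* $(u_i,m_i)$, where
$$u_i=\frac{N_i^+-N_i^-}{N_i^++N_i^-}$$
and $m_i$ is the mean of the entries of $x_i$. Set
$$\bar d=\frac{a+b}2,\quad g=\sqrt{ab},\quad \rho=\frac{a-b}{a+b},\quad \beta=\frac12\log\frac ab,\quad \gamma=\frac12\log\frac{1+\theta}{1-\theta}.$$

Let $\mathrm{KL}(u\|v)$ be the relative entropy between $\pm1$ variables with means $u$ and $v$, and let $h(u)=\mathrm{KL}(u\|0)$. For $u,m\in[-1,1]$ define
$$J(u)=\bar d\bigl(1-e^{-\mathrm{KL}(u\|\rho)}\bigr)=\bar d-ge^{\beta u-h(u)},$$
$$R(m)=\kappa\,\mathrm{KL}(m\|\theta)=R(0)+\kappa h(m)-\kappa\gamma m,$$
$$I(u,m)=J(u)+R(m).$$
The functions $J$ and $R$ vanish at $\rho$ and $\theta$ respectively, and increase strictly away from these points. Also $J(-1)=a/2$.

Roughly $n^{1-I(u,m)}$ nodes of $V_+$ have a profile near $(u,m)$. The information-theoretic exponent is
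$$I^*=I(0,0)=\tfrac12(\sqrt a-\sqrt b)^2-\tfrac\kappa2\log(1-\theta^2).$$
Some algorithm recovers the clusters whp if $I^*>1$, and none does if $I^*<1$ [4, 8, 13]. (The general criterion of [8] is corrected in [4]. The two agree in this model.)

**Theorem 1:** *For a transfer filter $\psi$, let*
$$E(\psi)=\min\{I(u,m):u+\psi(\theta m)\le0\}.$$
*If $E(\psi)>1$, the filter succeeds, and whp $\{V_+,V_-\}$ is the unique minimizer of NCut over all bipartitions. If $E(\psi)<1$, the filter fails.*

All three theorems are proved in Appendix A. Theorem 1 rests on the formula
$$\lambda f_i=\frac{u_i+\psi(\theta m_i)}{1+u_i\psi(\theta m_i)}+o(1),\tag{1}$$
which, for $a\ge2$ and suitably scaled $f$, holds at all nodes simultaneously. The eigenvector registers the proportion of a node's links that go to each cluster, but not their number.

This suggests that no filter can succeed once some profile occurs in both clusters. A filter should also fail when some node has no neighbor in its own cluster. Accordingly, define
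$$F=\min_{u,m}\max\{I(u,m),I(-u,-m)\},\qquad E^*=\min\{a/2,\,F\}.$$

To construct the best filter, let $\tilde J(u)=J(\min\{u,\rho\})$ and $\phi(u)=\tilde J(-u)-\tilde J(u)$. Then $\phi$ is an odd increasing bijection from $[-1,1]$ to $[-a/2,a/2]$. For $a>2$, fix $t_0\in(1,a/2)$, let $[\,\cdot\,]$ denote truncation to $[-t_0,t_0]$, and put
$$\psi^*(t)=\phi^{-1}\bigl([2\kappa\gamma t/\theta]\bigr).$$

**Theorem 2:** *If $E^*>1$, the transfer filter $\psi^*$ succeeds. If $E^*<1$, every regular filter fails.*

A regular filter may depend on the two attribute vectors in an arbitrary way and need not produce an eigengap. Nevertheless, a monotone function of the number of matching attributes attains the best threshold.

It remains to compare $F$ with $I^*$.

**Theorem 3:** *We have $F\le I^*$, with equality if and only if*
$$\frac1{\beta^2}+\frac{\sqrt{ab}}{\kappa\gamma^2}\ge1.\tag{2}$$
*In particular:*

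*(i) If $a>2$ and (2) holds, then $\psi^*$ succeeds whenever $I^*>1$. Condition (2) always holds when $a/b\le e^2$.*

*(ii) For every ratio greater than $e^2$, there are parameters with that value of $a/b$, with $a>2$ and $I^*>1$, at which every regular filter fails.*

Under (2), the most common ambiguous nodes are neutral: their links split evenly, and so do their attributes. The number of links says nothing about the label of such a node.

When (2) fails, the most common ambiguous nodes have links that favor one cluster and attributes that favor the other. The links should prevail if there are many of them, and the attributes should prevail if there are few. The eigenvector cannot distinguish these cases.

## 4. METRIC PERFORMANCE

One attraction of *LinkAsFilter* is that it has no parameter to set. Theorem 1 shows what this costs.

**Corollary:**

*(i) If a transfer function $\psi$ is differentiable at zero, then $E(\psi)<I^*$ unless $\psi'(0)=\kappa\gamma/(\theta g\beta)$. In particular, LinkAsFilter has exponent below $I^*$ unless $\kappa\gamma=\theta g\beta$.*

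*(ii) If $\rho\le\theta$ and $R(-\rho/\theta)<1$, then LinkAsFilter fails however large the constant $\bar d$ is.*

PROOF. The function $m\mapsto I(-\psi(\theta m),m)$ is at least $E(\psi)$. At zero it equals $I^*$ and has derivative $\theta g\beta\psi'(0)-\kappa\gamma$. This proves (i). For (ii), use the feasible point $(\rho,-\rho/\theta)$. □

Table 1 gives an example. Using informative attributes through *LinkAsFilter* destroys exact recovery, while using them through $\psi^*$ is optimal.

**Table 1: Thresholds for $a=3b$ and $\theta=\kappa=1/2$.**

| Method | Threshold in $b$ |
|---|---|
| *LinkAsFilter* | fails for every $b$, since $R(-1)=\log2<1$ |
| *LinkOnly* | $2+\sqrt3\approx3.73$ |
| Filter $\psi^*$ | $(2+\sqrt3)(1-\frac14\log\frac43)\approx3.46$ |
| Best unrestricted algorithm | same as $\psi^*$ |

## 5. DISCUSSION

Earlier analyses of attribute-weighted links mostly give sufficient conditions. Zhang, Levina, and Zhu [16] prove that a criterion with feature-based edge weights misclassifies a vanishing fraction of nodes. Yang and Fountoulakis [15] give recovery guarantees for local diffusion with Gaussian edge weights. Work on graph attention [9, 11] identifies regimes in which reweighting helps or hurts node classification, so the qualitative message of Corollary (ii) has precedent. We know of no earlier sharp threshold for NCut on attribute-weighted links, and no matching converse over a class of filters.

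The closest analysis of the algorithm is by Deng, Ling, and Strohmer [6]. They show that, without attributes, the signs of $f$ reach the information-theoretic threshold. This is essentially the case $\psi=0$ of our success statement. Our Lemma 3 adapts the leave-one-out method of [2, 6] so that no eigengap is needed.

Counting rare degree profiles is a technique of Abbe and Sandon [3]. Dhara, Gaudio, Mossel, and Sandon [7] used such profiles to prove that a family of spectral algorithms is suboptimal in censored block models. Our converse follows their idea, for a family indexed by arbitrary functions of two attribute vectors.

The optimal spectral methods of [1, 10] combine graph eigenvectors with a separate attribute term. Theorem 3 shows that, in our model, this extra step is unnecessary when $a>2$ and (2) holds. It also exhibits parameters at which no regular filter can replace that step.

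## 6. CONCLUSIONS AND FUTURE WORK

For two symmetric clusters at logarithmic degree, we have determined the best exact recovery threshold available to NCut with a regular filter. When $a>2$ and $a/b\le e^2$, a tuned filter loses nothing.

We have not treated equality at the thresholds, unequal clusters, or estimation of the parameters in $\psi^*$. For $a\ge2$, the converse does not cover filters that violate (R1) or (R2), such as rules that delete a constant fraction of some node's links. Whether these can beat $E^*$ is open.

## APPENDIX

## A. PROOFS OF THEOREMS

We write $|y|$ for the Euclidean norm and $\|y\|=|y|/\sqrt n$, and we scale eigenvectors so that $\|f\|=1$. Asymptotic bounds are uniform over nodes.

Let $U$ be the set of the first $\lfloor n/L\rfloor$ nodes. We condition throughout on labels for which each cluster makes up a fraction $1/2+O(n^{-1/3})$ of all nodes and of $U$. This holds whp.

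### A.1 Preliminaries

**The case $a<2$.** Here every filter fails. Each cluster induces an Erdős–Rényi graph below the threshold for isolated vertices. So whp each cluster contains a node with no neighbor in that cluster.

Suppose all $d_i>0$. Whp all degrees are $O(L)$, so there are two disjoint links of positive weight with no link between them. The form $W$ is positive definite on the span of the indicator vectors of these two pairs, so $\lambda>0$.

Suppose now that $f>t$ on one cluster and $f<t$ on the other. Negating $f$ if necessary, assume $t\le0$. Take a node $i$ in the upper cluster whose neighbors all lie in the lower one. Then $\lambda f_i=(Pf)_i<t$, so $f_i<t/\lambda\le t$, a contradiction.

Both $E(\psi)\le I(-1,\theta)=a/2$ and $E^*\le a/2$. So in proving Theorems 1 and 2 we may assume **$a\ge2$**, and hence $\bar d>1$.

**Small sets.** Let $\epsilon\to0$ with $n$, and put $\epsilon'=(\log(1/\epsilon))^{-1/2}$. Let $B$ be a set of at most $\epsilon n$ nodes, determined by the labels, the attributes, and the links not incident to $i$. The Chernoff bound gives
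$$\Pr[i\text{ has at least }\epsilon'L\text{ neighbors in }B]\le(ea\epsilon/\epsilon')^{\epsilon'L}=n^{-\omega(1)}.\tag{3}$$
Thus whp $i$ has $o(L)$ neighbors in $B$, simultaneously for polynomially many such pairs $(i,B)$.

**Lemma 1:** *Each of the following holds whp.*

*(a) Every node has $\Theta(L)$ neighbors, of which $o(L)$ lie in $U$.*

*(b) For a fixed closed set $\Gamma\subseteq[-1,1]^2$ on which $I>1$, no node has $c_i(u_i,m_i)\in\Gamma$.*

*(c) For a fixed point with $I(u,m)<1$, each cluster has a node with $c_i(u_i,m_i)=(u,m)+o(1)$.*

PROOF. The maximum degree is $O(L)$ by the Chernoff bound. Let $H(s)=s\log(s/\bar d)-s+\bar d$. For $i\in V_+$, Stirling's formula gives, uniformly over attainable values with $s$ bounded,
$$\Pr\bigl[N_i^\pm=\tfrac12sL(1\pm u),\ m_i=m\bigr]=n^{-H(s)-s\,\mathrm{KL}(u\|\rho)-R(m)+o(1)}.\tag{4}$$
For $i\in V_-$, negate $(u,m)$ on the right. The estimate is unchanged if only neighbors outside $U$ are counted.

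The minimum of $H(s)+s\,\mathrm{KL}(u\|\rho)$ over $s$ is $J(u)$, attained at $s(u)=\bar de^{-\mathrm{KL}(u\|\rho)}$. There are $O(L^3)$ attainable triples, and $H(0)=\bar d>1$. A union bound, together with (3), gives (a) and (b).

For (c), apply (4) with $s=s(u)$, rounded to attainable values, to the nodes of $U$ and their links leaving $U$. These events are independent, and the expected number occurring in each cluster is $n^{1-I(u,m)-o(1)}\to\infty$. By (a), links inside $U$ change a profile by $o(1)$. □

Define $\bar W_{ij}=\frac{\bar dL}n(1+\rho c_ic_j)K(x_i,x_j)$. Off the diagonal, this is the mean of $W_{ij}$ given the labels and attributes.

**Lemma 2:** *For a regular filter there are constants $\delta_1,\eta>0$ such that whp:*

*(a) uniformly in $x$, all but $o(n)$ nodes $j$ have $K(x,x_j)\ge\delta$;*

*(b) $\delta_1L\le d_i=O(L)$ for all $i$;*

*(c) $\|W-\bar W\|_{\rm op}=O(\sqrt L)$;*

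*(d) $\lambda\ge\eta$.*

PROOF. Part (a) follows from (R1), Hoeffding's inequality, and a union bound over the $2^k=n^{O(1)}$ vectors $x$. Part (b) follows from (a), (3), and Lemma 1(a).

For (c) we use [5, Corollary 3.12 and Remark 3.13]. A symmetric matrix with independent centered entries bounded by one, whose variances sum to at most $\sigma^2$ in each row, has norm $O(\sigma+\sqrt{\log n})$ whp. We apply this given the attributes, with $\sigma^2=aL$. The diagonal of $\bar W$ contributes $O(L/n)$.

For (d), let $W_{++},W_{--},W_{+-}$ be the block sums of $W$. By (c) and the law of large numbers, they equal $nL/4$ times $a\bar K_{++}$, $a\bar K_{--}$, and $b\bar K_{+-}$, up to $o(nL)$. The Courant–Fischer theorem, applied to vectors constant on each cluster, gives
$$\lambda\ge\frac{W_{++}W_{--}-W_{+-}^2}{(W_{++}+W_{+-})(W_{--}+W_{+-})}.$$
Now use (R2). □

### A.2 An Entrywise Bound

**Lemma 3:** *Fix a regular filter and a sequence $\epsilon_n\to0$. Let $\mathcal Z$ be a family of at most $n$ vectors with entries $O(1)$, determined by the labels and attributes. Then whp, for every normalized eigenvector $f$ for $\lambda$ and every $z\in\mathcal Z$ with $\|f-z\|\le\epsilon_n$,*
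$$\|f\|_\infty=O(1)\quad\text{and}\quad\|\lambda f-Pz\|_\infty=o(1).$$

PROOF. Fix $i$. Let $W',D'$ be the weight and degree matrices of the graph with $i$ deleted, and let $f',z'$ be the restricted vectors. Let $\mathcal V_i$ be the span of the eigenvectors of $D'^{-1}W'$ with eigenvalue at least $\eta/2$.

On the event of Lemma 2, the matrix $\tilde W=D'^{-1/2}W'D'^{-1/2}$ is within $o(1)$, in operator norm, of a matrix with entries $O(1/n)$. That matrix has bounded Frobenius norm. Hence $\dim\mathcal V_i\le r$ for a constant $r$.

Choose a Euclidean 1-net $\mathcal N_i$ of the ball of radius $2\sqrt n$ in $\mathcal V_i$, with at most $(1+4\sqrt n)^r$ points. Take it to be empty if $D'$ is singular or $\dim\mathcal V_i>r$. This choice does not use the links at $i$.

For $j\ne i$, the eigenvector equation gives
$$\bigl((W'-\lambda D')f'\bigr)_j=W_{ij}(\lambda f_j-f_i).$$
Only $O(L)$ of these entries are nonzero, so $|(\tilde W-\lambda)D'^{1/2}f'|=O(\|f\|_\infty)$. Since $\lambda\ge\eta$, the component of $D'^{1/2}f'$ on eigenvalues below $\eta/2$ also has norm $O(\|f\|_\infty)$.

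Thus $f'$ is within Euclidean distance $O(\|f\|_\infty/\sqrt L)$ of $\mathcal V_i$. Because $\|f\|_\infty\le\sqrt n$, some $v\in\mathcal N_i$ satisfies
$$|f'-v|\le1+O(\|f\|_\infty/\sqrt L).\tag{5}$$
In particular $|v-z'|\le\epsilon\sqrt n$, for a deterministic $\epsilon=\epsilon_n+O(L^{-1/2})$.

For each pair $(v,z)\in\mathcal N_i\times\mathcal Z$ with $|v-z'|\le\epsilon\sqrt n$, the set $B=\{j:|v_j-z_j|>\sqrt\epsilon\}$ has at most $\epsilon n$ elements. By (3), whp $i$ has $o(L)$ neighbors in $B$, for all $i$ and all such pairs at once.

Split the neighbors of $i$ according to membership in $B$. By Cauchy–Schwarz and (5),
$$\sum_jA_{ij}|f_j-z_j|\le o(L)(1+\|f\|_\infty)+O(\sqrt L)\,|f'-v|+O(L\sqrt\epsilon)=o(L)(1+\|f\|_\infty).$$
Dividing by $d_i$ gives $\|\lambda f-Pz\|_\infty=o(1)(1+\|f\|_\infty)$. Both claims follow, since $\lambda\ge\eta$ and $\|Pz\|_\infty=O(1)$. □

### A.3 Proof of Theorem 1

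**The eigenvector.** For fixed $x$ with mean entry $m$, the variable $x\cdot x_j/k$ has mean $c_j\theta m$ and variance at most $1/k$. By uniform continuity of $\psi$,
$$K(x,x_j)=\tfrac12\bigl(1+c_j\psi(\theta m)\bigr)+o(1)\tag{6}$$
with probability $1-o(1)$, uniformly in $x$. This gives (R1), because $|\psi(\theta m)|\le\psi(\theta)<1$.

Put $\psi_0=\psi(\theta^2)\in[0,1)$. For $i\ne j$, the difference $K(x_i,x_j)-\frac12(1+\psi_0c_ic_j)$ tends to zero in probability. This gives (R2). By Markov's inequality for the squared Frobenius norm, and Lemma 2(c), it also gives $\|W-\alpha LQ\|_{\rm op}=o(L)$ whp, where
$$Q=\frac{\mathbf 1\mathbf 1^T+\lambda_0cc^T}n,\qquad\alpha=\frac{\bar d(1+\rho\psi_0)}2,\qquad\lambda_0=\frac{\rho+\psi_0}{1+\rho\psi_0}\in(0,1).$$

Applying this to $\mathbf 1$ shows that $d_i/(\alpha L)\to1$ in mean square over the nodes. With Lemma 2(b), we get $\|D^{-1/2}WD^{-1/2}-Q\|_{\rm op}=o(1)$. By the Weyl and Davis–Kahan theorems, $\lambda=\lambda_0+o(1)$, all lower eigenvalues are $o(1)$, and $\|f-c\|=o(1)$ for one choice of sign.

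Lemma 3 with $\mathcal Z=\{c\}$ now gives $\lambda f_i=(Pc)_i+o(1)$. As in Lemma 2(a) and (b), estimate (6) with $x=x_i$ holds for all but $o(L)$ neighbors $j$ of each node $i$. Summing over neighbors proves (1).

**Failure.** If $E(\psi)<1$, some point has $I(u,m)<1$ and $u+\psi(\theta m)<0$. Indeed, if a minimizer meets the constraint with equality, then $u>-1$ and we can decrease $u$ slightly.

By Lemma 1(c) and (1), $f$ is negative at a node of $V_+$ and positive at a node of $V_-$. So $V_+$ does not lie above $V_-$. Since $\|f-c\|=o(1)$, it does not lie below $V_-$ either.

**Success.** If $E(\psi)>1$, compactness gives $\epsilon>0$ such that $I>1$ on $\{u+\psi(\theta m)\le\epsilon\}$. By Lemma 1(b) and (1), both $c_i(Pc)_i$ and $c_if_i$ are at least $\epsilon/3$ for every $i$.

Since $f$ is bounded, the spacing of the thresholds tends to zero, and one of them yields $\{V_+,V_-\}$. It remains to show that this partition uniquely minimizes NCut.

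For nonconstant $\sigma\in\{\pm1\}^n$, put
$$q(\sigma)=\frac{\sigma^TW\sigma}{\sum_id_i},\qquad\mu(\sigma)=\frac{\sum_id_i\sigma_i}{\sum_id_i}.$$
Then $\mathrm{NCut}(\sigma)=(1-q(\sigma))/(1-\mu(\sigma)^2)$. We have $q(c)=\lambda_0+o(1)$ and $\mu(c)=o(1)$.

Suppose $\mathrm{NCut}(\sigma)\le\mathrm{NCut}(c)$. The vector $y=\sigma-\mu(\sigma)\mathbf 1$ is $D$-orthogonal to $\mathbf 1$, and
$$\frac{y^TWy}{y^TDy}=1-\mathrm{NCut}(\sigma)\ge\lambda-o(1).$$
The eigengap forces $y/\|y\|$ to be within $o(1)$ of $\pm f$. The signs of $y$ are those of $\sigma$. So, up to a global sign, $\sigma$ differs from $c$ on a set $T$ of size $o(n)$.

Let $c_T$ equal $c$ on $T$ and zero elsewhere. Then
$$\sigma^TW\sigma=c^TWc-4\sum_{i\in T}c_i(Wc)_i+4c_T^TWc_T.$$
The sum is at least $\epsilon\delta_1L|T|/3$. By Lemma 2(c), $c_T^TWc_T\le aL|T|^2/n+O(\sqrt L)|T|=o(L|T|)$.

Hence $q(c)-q(\sigma)=\Omega(|T|/n)$. Meanwhile $|\mu(\sigma)-\mu(c)|=O(|T|/n)$, so $|\mu(\sigma)^2-\mu(c)^2|=o(|T|/n)$. Therefore $\mathrm{NCut}(\sigma)>\mathrm{NCut}(c)$ unless $T$ is empty. □

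### A.4 Proof of Theorem 2

**Success.** Suppose $u+\psi^*(\theta m)\le0$, that is, $\phi(u)+[2\kappa\gamma m]\le0$.

If $2\kappa\gamma m\ge t_0$, then $I(u,m)\ge\tilde J(u)\ge-\phi(u)\ge t_0$.

Otherwise $\phi(u)+2\kappa\gamma m\le0$. Since $R(-m)-R(m)=2\kappa\gamma m$, this gives
$$\tilde J(-u)+R(-m)\le\tilde J(u)+R(m)\le I(u,m).$$
The truncation $u'$ of $u$ to $[-\rho,\rho]$ satisfies $J(\pm u')\le\tilde J(\pm u)$. Testing the definition of $F$ at $(u',m)$ gives $F\le I(u,m)$.

Thus $E(\psi^*)\ge\min\{t_0,F\}>1$, and Theorem 1 applies.

**Failure.** Let $K$ be regular and $E^*<1$. Since $a\ge2$, we have $F<1$. By continuity there are $m$ and $-1<u_1<u_2<1$ with
$$I(u_1,m)<1,\qquad I(-u_2,-m)<1.$$
We condition on the attributes outside $U$. We first list candidates for $f$ using only this information. We then find in $U$ a misordered pair of nodes for every candidate.

*Step 1: the candidates.* Let $M$ be $\bar W/L$ with the rows and columns in $U$ set to zero. The removed part has Frobenius norm $O(L^{-1/2})$, so $\|W/L-M\|_{\rm op}=O(L^{-1/2})$. Also $\|My\|_\infty\le a\|y\|$ for all $y$.

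Let $\Delta$ be diagonal with $\Delta_{ii}=\max\{(M\mathbf 1)_i,\delta_1\}$. By Lemma 2(b), $\|(D/L-\Delta)\mathbf 1\|=O(L^{-1/2})$. Substituting these estimates in $\lambda f=(D/L)^{-1}(W/L)f$ gives
$$\|f-\Delta^{-1}M(f/\lambda)\|=O(L^{-1/2}).$$

The matrix $\Delta^{-1}M$ has bounded Frobenius norm, so only $O(\sqrt L)$ of its singular values exceed $L^{-1/4}$. In the span of the corresponding right singular vectors, take an $L^{-1/4}$-net of the ball $\|y\|\le1/\eta$. Let $\mathcal Z$ be the image of this net under $\Delta^{-1}M$.

Then $|\mathcal Z|\le\exp(O(\sqrt L\log L))\le n$, and its members have bounded entries. Whp every normalized eigenvector for $\lambda$ is within $O(L^{-1/4})$ of a member. So Lemma 3 applies.

*Step 2: the pairs.* Fix $z\in\mathcal Z$. Let $w_\pm(x)$ be the mean of $K(x,x_j)$ over $j\in V_\pm\setminus U$. By Lemma 2(a), we may assume that the conditioning gives $\delta/2\le w_\pm(x)\le1$ for all $x$.

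Let $\bar z_\pm(x)$ be the mean of $z_j$ over the same set, weighted by $K(x,x_j)$. Define
$$\Phi_z(x,u)=\frac{(1+u)w_+(x)\bar z_+(x)+(1-u)w_-(x)\bar z_-(x)}{(1+u)w_+(x)+(1-u)w_-(x)}.$$

Let $\Sigma$ be the set of attribute vectors whose mean entry is a fixed attainable value nearest to $m$. Given $x_i\in\Sigma$, the vector $x_i$ is uniform on $\Sigma$ under either label. Let $\nu_z$ be a median of $\Phi_z(x,u_1)$ for uniform $x\in\Sigma$.

Call $i\in U\cap V_+$ *low* for $z$ if:

1. $x_i\in\Sigma$ and $\Phi_z(x_i,u_1)\le\nu_z$;
2. $i$ has $\lfloor\frac12s(u_1)L(1\pm u_1)\rfloor$ neighbors in $V_\pm\setminus U$;
3. the $K(x_i,\cdot)$-weighted mean of $z$ over these neighbors is within $L^{-1/3}$ of $\Phi_z(x_i,u_1)$.

Call $i\in U\cap V_-$ *high* for $z$ if:

1. $x_i\in\Sigma$ and $\Phi_z(x_i,u_1)\ge\nu_z$;
2. $i$ has $\lfloor\frac12s(-u_2)L(1\pm u_2)\rfloor$ neighbors in $V_\pm\setminus U$;
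3. the corresponding weighted mean is within $L^{-1/3}$ of $\Phi_z(x_i,u_2)$.

Given $x_i$ and the two counts, the neighbors form uniform samples without replacement of size $\Theta(L)$. By Chebyshev's inequality, condition 3 then holds with probability $1-o(1)$, uniformly in $z$ and $x_i$.

By (4), a node of $U\cap V_+$ is low with probability at least $n^{-I(u_1,m)-o(1)}$. A node of $U\cap V_-$ is high with probability at least $n^{-I(-u_2,-m)-o(1)}$.

These events are independent across $U$, so either kind of node is missing with probability at most $\exp(-n^{\Omega(1)})$. Hence whp every $z\in\mathcal Z$ has both a low node and a high node.

*Step 3: the contradiction.* Suppose a threshold on $f$ gives the clusters. Choose the sign of $f$, and a value $t$, so that $f>t$ on $V_+$ and $f<t$ on $V_-$. Choose $z\in\mathcal Z$ close to $f$.

Since $\sum_jd_jf_j=0$, we have $\sum_jd_j(f_j-t)^2\ge\sum_jd_jf_j^2$. By Lemma 2(b), $\|f-t\mathbf 1\|=\Omega(1)$. Since $f$ and $t$ are bounded, $\frac1n\sum_j|f_j-t|=\Omega(1)$.

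Lemma 2(a) and $\|f-z\|=o(1)$ now give, uniformly in $x$,
$$\bar z_+(x)-\bar z_-(x)\ge\frac\delta n\sum_j|f_j-t|-o(1)=\Omega(1).$$
Consequently
$$\frac{\partial\Phi_z}{\partial u}=\frac{2w_+w_-(\bar z_+-\bar z_-)}{\bigl((1+u)w_++(1-u)w_-\bigr)^2}=\Omega(1).$$

Take a low node $i$ and a high node $i'$ for $z$. Their links inside $U$ are negligible by Lemma 1(a). By Lemma 3,
$$\lambda f_i\le\nu_z+o(1),\qquad\lambda f_{i'}=\Phi_z(x_{i'},u_2)+o(1)\ge\nu_z+\Omega(1).$$
So $f_{i'}>f_i$ with $i\in V_+$ and $i'\in V_-$, a contradiction. □

### A.5 Analytic Derivations

Put $C=e^{-h(u)}\cosh\beta u$ and $S=e^{-h(u)}\sinh\beta u$. Theorem 3 rests on the following inequality.

**Lemma 4:** *For all $\beta>0$ and $u\in[-1,1]$, we have $2(C-1)\le(1-\beta^{-2})S^2$.*

PROOF. The case $u=0$ is trivial, and by symmetry we may take $u>0$. We first show that
$$e^{h(u)}\ge2-\sqrt{1-u^2}.\tag{7}$$
The function $h(u)-\log(2-\sqrt{1-u^2})$ vanishes at $0$ and $1$. With $u=\tanh w$, its derivative has the sign of
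$$w(2\cosh w-1)-\sinh w\cosh w=\sum_{j\ge1}\frac{4j+2-4^j}{(2j+1)!}\,w^{2j+1}.$$
The first coefficient is positive and the rest are negative. So the function increases and then decreases, which proves (7).

Now set
$$v=\beta u,\qquad X=\cosh v-1,\qquad Y=e^{h(u)}-1,\qquad Z=\Bigl(\frac{\sinh v}v\Bigr)^2.$$
After multiplying by $e^{2h(u)}$, the claim becomes
$$u^2Z\le(X-Y)^2+Y^2+2Y.$$
Since $0\le Y\le1$, inequality (7) gives $u^2\le2Y-Y^2$. So it suffices to show that
$$X^2+(2+Z)Y^2\ge2Y(X+Z-1).$$
The left side is at least $2XY\sqrt{2+Z}$. It is therefore enough that $X(\sqrt{2+Z}-1)\ge Z-1$.

Let $\zeta=\sqrt Z-1\ge0$. Comparing power series term by term gives $X\ge3\zeta$. Also $3\sqrt{2+Z}\ge5+\zeta$, because $27+18\zeta+9\zeta^2\ge(5+\zeta)^2$. Hence
$$X(\sqrt{2+Z}-1)\ge\zeta(2+\zeta)=Z-1.\qquad\square$$

**Proof of Theorem 3.** The point $(0,0)$ gives $F\le I^*$. From the formulas for $J$ and $R$,
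$$I(\pm u,\pm m)=I^*+g(1-C)+\kappa h(m)\mp(gS+\kappa\gamma m).\tag{8}$$

At a point attaining $F$, the two values in (8) are equal. Otherwise, moving the argument of the larger one slightly toward $(\rho,\theta)$ would lower the maximum. So $m=-gS/(\kappa\gamma)$ at that point. Using $h(m)\ge m^2/2$ and Lemma 4,
$$F-I^*\ge g(1-C)+\frac{g^2S^2}{2\kappa\gamma^2}\ge\frac{gS^2}2\Bigl(\frac1{\beta^2}+\frac g{\kappa\gamma^2}-1\Bigr).$$
Thus (2) implies $F=I^*$.

Conversely, take $u$ small and $m=-gS/(\kappa\gamma)$. Both values in (8) then equal
$$I^*+\frac{g\beta^2u^2}2\Bigl(\frac1{\beta^2}+\frac g{\kappa\gamma^2}-1\Bigr)+O(u^4).$$
If (2) fails, this is below $I^*$ for small $u\ne0$.

Statement (i) follows from Theorem 2 and the fact that $a/b\le e^2$ means $\beta\le1$.

For (ii), fix a ratio with $\beta>1$. Take $a>2$ close enough to $2$ that $J(0)=\frac a2(1-\sqrt{b/a})^2<1$. For each $\theta$, choose $\kappa$ so that $R(0)=\kappa\log\cosh\gamma=1-J(0)$. Then $I^*=1$.

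As $\theta\to1$ we have $\kappa\gamma^2\to\infty$, so (2) eventually fails and $F<1$. Since $F$ is continuous in $\kappa$, a small increase in $\kappa$ gives $F<1<I^*$. By Theorem 2, every regular filter fails at these parameters. □
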